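# Distributed Adaptive Resource Allocation: a Necessary and Sufficient Condition on Node-based Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which gain laws free the node-based adaptive saddle-point algorithm of Yue, Baldi, Cao, Li, and De Schutter from its convexity condition, which is shown to admit only quadratic costs with a common Hessian. Each agent uses the gain $\Phi(s)$, where $s$ combines its accumulated and instantaneous squared disagreement, and $\Phi$ is a common positive, nondecreasing, locally Lipschitz function. The original algorithm has $\Phi(s)=s$. We prove that convergence holds from every initial state, on every strongly connected weight-balanced digraph, and for all strongly convex costs with Lipschitz gradients, if and only if $\Phi$ is unbounded and $\limsup_{s\to\infty}\Phi(\epsilon s)/\Phi(s)=1$ for every $\epsilon\in(0,1)$. On undirected graphs, the second condition alone is necessary and sufficient. Hence logarithmic gains always work, as do suitable staircases of arbitrarily fast growth, whereas every positive power fails on some three-agent instance. For the original algorithm, we give an explicit instance on which the allocation diverges from an open set of initial states, although every constant gain converges.**

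***Index Terms*—Resource allocation, adaptive gains, saddle-point dynamics, directed graphs, regular variation**

## I. Introduction

In distributed resource allocation, agents divide a fixed amount of resources at minimum total cost while communicating only with their neighbors. Saddle-point dynamics solve this problem by letting each agent keep a copy of the Lagrangian multiplier and driving the copies to agreement. On undirected graphs a constant coupling gain suffices [2]. On digraphs, saddle-point dynamics with a poorly chosen gain can be unstable [3], and convergent designs typically tune the gain from Laplacian eigenvalues [4], [5].

Node-based adaptation avoids such tuning: each agent raises its own gain according to the disagreement that it observes. The technique comes from consensus [6], [7] and has been applied to consensus optimization [8], [9]. Yue *et al.* [1] brought it to resource allocation over weight-balanced digraphs. Their convergence theorem requires a condition called jointly strong convexity, and they leave its relaxation as an open problem. Convergence has also been reported for other adaptive allocation schemes, some of which address unbalanced graphs, local constraints, or locally Lipschitz gradients [10]–[13].

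These works give sufficient conditions for particular gain laws. To our knowledge, none determines which laws work. In classical high-gain adaptive control, the growth law of the gain is largely a matter of choice [14]. In a network it is not, because the ratios between the local gains decide how the agents' signals are averaged, and the adaptation itself can drive these ratios to destabilizing values.

This paper characterizes the admissible laws for the algorithm of [1], with its gain replaced by any positive, nondecreasing, locally Lipschitz function of that gain. The main contributions are the following.

1) We give a necessary and sufficient condition for global convergence on all strongly connected weight-balanced digraphs and for all strongly convex costs with Lipschitz gradients (Theorem 1). The function must be unbounded and nearly constant on arbitrarily long intervals of the logarithmic scale.

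2) Under this condition, jointly strong convexity can be dropped without any extra state, communication, or global knowledge (Theorem 2). The extension is substantial, since jointly strong convexity admits only quadratic costs with a common Hessian (Proposition 1).

3) For every function violating the condition, we construct a quadratic instance with an unbounded solution, even when all agents start with the same gain (Theorems 3–4). For the law of [1], three agents on an undirected path suffice, and the divergent initial states contain an open set (Theorem 5).

Section II states the problem and the main theorem. Sections III and IV prove sufficiency and necessity. Section V gives examples, Section VI discusses the scope of the results, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Matrix Algebra

The Euclidean norm is $|\cdot|$. For $a=\mathrm{col}(a_1,\dots,a_N)\in\mathbb R^{Nn}$, let $\bar a=\frac1N\sum_i a_i$ and $Pa=a-\mathbf 1_N\otimes\bar a$. The letters $c,C$ denote positive constants that may change from line to line. We often use the Peter-Paul inequality $2a^Tb\le\delta|a|^2+|b|^2/\delta$.

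The following standard lemma supplies Chetaev functions [15].

**Lemma 1:** Let the real matrix $A$ have an eigenvector $v$ whose eigenvalue $\lambda$ has positive real part. Then there are $\gamma>0$ and a real symmetric $S$ such that $v^*Sv>0$ and $B^TS+SB\succeq2\gamma S+\mathbf I$ for all $B$ near $A$.

*Proof:* Choose $\gamma\in(0,\mathrm{Re}\,\lambda)$ so that no two eigenvalues of $A-\gamma\mathbf I$, equal or not, sum to zero. Solve $(A-\gamma\mathbf I)^TS+S(A-\gamma\mathbf I)=2\mathbf I$. Then $(\mathrm{Re}\,\lambda-\gamma)v^*Sv=|v|^2$, and the inequality follows by continuity. ■

### B. Algebraic Graph Theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $w_{ij}\ge0$. Its Laplacian acts by $(\mathcal La)_i=\sum_jw_{ij}(a_i-a_j)$. We write $\mathcal L$ also for $\mathcal L\otimes\mathbf I_n$.

If $\mathcal G$ is strongly connected and weight-balanced, the kernel of $\mathcal L$ is the consensus subspace, its range is $\{a:\bar a=0\}$, and

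$$a^T\mathcal La\ge\lambda_2|Pa|^2$$

for some $\lambda_2>0$. We denote by $\mathcal L^+$ the inverse of $\mathcal L$ on its range, so that $Pa=\mathcal L^+\mathcal La$.

The next lemma is a variant of [1, Lemma 4].

**Lemma 2:** If $\bar\xi=0$ and $u_i=k_i\xi_i$ with $k_i>0$, then $|u|^2\le(N+1)|Pu|^2$.

*Proof:* Work coordinatewise, so that $n=1$. Since $\bar\xi=0$, some $i$ has $u_i\bar u\le0$. Hence $|\bar u|\le|u_i-\bar u|\le|Pu|$. Now use $|u|^2=|Pu|^2+N\bar u^2$. ■

### C. Problem Statement

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$ and local resources $d_i\in\mathbb R^n$. With $D=\mathrm{col}(d_1,\dots,d_N)$, the problem is

$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i.\tag{1}$$

**Assumption 1:** Each $f_i$ is differentiable and $m$-strongly convex, with $\ell$-Lipschitz gradient, for some $m,\ell>0$ that need not be known.

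**Assumption 2:** $\mathcal G$ is strongly connected and weight-balanced.

An *instance* is a choice of graph, costs, and resources satisfying these assumptions. It has a unique solution $x^*$, and a unique multiplier $y^*$ with $\nabla f(x^*)+\mathbf 1_N\otimes y^*=0$.

A *gain profile* is a nondecreasing, locally Lipschitz function $\Phi:(0,\infty)\to(0,\infty)$. Given $\kappa_1,\kappa_2>0$ and $\xi=\mathcal Ly$, consider

$$\begin{aligned}\dot x&=-\kappa_1(\nabla f(x)+y),\\ \dot y&=x-D-u-\mathcal Lz,\\ \dot z&=u,\\ \dot\alpha_i&=\beta_i:=\kappa_2|\xi_i|^2,\qquad\alpha_i(0)>0,\end{aligned}\tag{2}$$

where

$$u_i=k_i\xi_i,\qquad k_i=\Phi(s_i),\qquad s_i=\alpha_i+\beta_i.$$

This is the uncertain saddle-point system of [1] with coupling matrix $\mathrm{diag}(k_1,\dots,k_N)\mathcal L$. The choice $\Phi(s)=s$ gives the node-based algorithm [1, (29)]. Its convergence theorem [1, Theorem 2] assumes that, for some $m'>0$ and all $x,x'$,

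$$(x-x')^T\mathcal L^T\mathcal L\big(\nabla f(x)-\nabla f(x')\big)\ge m'|\mathcal L(x-x')|^2.\tag{3}$$

**Proposition 1:** Under Assumption 2, continuously differentiable strictly convex costs satisfy (3) only if they are quadratic with a common Hessian.

*Proof:* Put $x=x'+\mathbf 1_N\otimes v+ta$ in (3), divide by $t$, and let $t\to0$ from both sides. Since $a$ is arbitrary,

$$\mathcal L\big(\nabla f(x'+\mathbf 1_N\otimes v)-\nabla f(x')\big)=0.$$

Thus $\nabla f_i(x_i'+v)-\nabla f_i(x_i')$ is the same for all $i$. The points $x_i'$ can be chosen independently, so this common value is a function of $v$ alone. That function is continuous and additive, hence linear. ■

**Definition 1:** A profile is *universal* if, for every instance and every initial state, the solution of (2) satisfies $(x,y)\to(x^*,\mathbf 1_N\otimes y^*)$. A profile satisfies the *plateau condition* if

$$\limsup_{s\to\infty}\frac{\Phi(\epsilon s)}{\Phi(s)}=1\qquad\text{for every }\epsilon\in(0,1).\tag{4}$$

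In the language of regular variation, (4) says that $\Phi$ does not have positive increase [16]. Every bounded profile satisfies (4).

**Theorem 1:** Fix any $n\ge1$ and $\kappa_1,\kappa_2>0$.

1) A gain profile is universal if and only if it is unbounded and satisfies (4).
2) If only undirected graphs are admitted, it is universal if and only if it satisfies (4).

The proof is completed at the end of Section IV.

### D. Primary Analysis

Choose $\tilde z$ with $\mathcal L\tilde z=x^*-D$, and define

$$\mu=x-x^*,\quad\nu=y-\mathbf 1_N\otimes y^*,\quad\eta=z-\tilde z,\quad q=\mathcal L(\nu+\eta).$$

Let $g(\mu)=\nabla f(x^*+\mu)-\nabla f(x^*)$. Since $\nu=\mathbf 1_N\otimes\bar\nu+\mathcal L^+\xi$ and $\mathcal L\eta=q-\xi$, system (2) gives

$$\dot\mu=-\kappa_1\big(g(\mu)+\mathbf 1_N\otimes\bar\nu+\mathcal L^+\xi\big),\tag{5a}$$

$$\dot{\bar\nu}=\bar\mu-\bar u,\tag{5b}$$

$$\dot q=\mathcal L(\mu-q+\xi),\tag{5c}$$

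$$\dot\xi=\mathcal L\dot\nu,\qquad\dot\nu=\mu-q+\xi-u.\tag{5d}$$

Write $\zeta=(\mu,\bar\nu,q)$, where always $\bar q=0$. Because $\alpha_i$ is positive and nondecreasing, every $R>0$ satisfies

$$\kappa_2\int_{\{t:\ \alpha_i(t)\le R\}}|\xi_i|^2\,dt\le R.\tag{6}$$

Integrating the gain function as in [6], define

$$\Psi(s)=\int_0^s\Phi(\sigma)\,d\sigma,\qquad V=\frac1{2\kappa_2}\sum_{i=1}^N\Psi(s_i).$$

The function $\Psi$ is convex and strictly increasing, with $\Psi(0)=0$.

**Lemma 3:** There are a positive definite quadratic form $U(\zeta)$ and constants $c,C,C_0$, depending only on the instance and $\kappa_1$, such that $U$, $V$, and $W=V+C_0U$ satisfy

$$\dot U\le-|\zeta|^2+C(|\xi|^2+|\bar u|^2),\tag{7}$$

$$\dot V\le-c|u|^2+C(|\zeta|^2+|\xi|^2),\tag{8}$$

$$\dot W\le-c|u|^2+C(|\xi|^2+|\bar u|^2).\tag{9}$$

All solutions exist for all $t\ge0$. If the $s_i$ are bounded, then $(x,y)\to(x^*,\mathbf 1_N\otimes y^*)$ and the gains converge to finite values.

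*Proof:* We use a cross term as in [17]. Let

$$U_0=\frac{|\mu|^2}{2\kappa_1}+\frac N2|\bar\nu|^2+\delta N\bar\mu^T\bar\nu.$$

If the inputs $\xi,\bar u$ in (5a)–(5b) are set to zero, then

$$\begin{aligned}\dot U_0&=-\mu^Tg+\delta N\big(|\bar\mu|^2-\kappa_1\bar\nu^T\bar g-\kappa_1|\bar\nu|^2\big)\\&\le-\Big(m-\delta-\frac{\delta\kappa_1\ell^2}2\Big)|\mu|^2-\frac{\delta\kappa_1N}2|\bar\nu|^2.\end{aligned}$$

Fix $\delta$ small enough that $U_0$ is positive definite and this bound is negative definite in $(\mu,\bar\nu)$. The inputs add at most $C|\zeta|(|\xi|+|\bar u|)$. Moreover, (5c) gives

$$\tfrac d{dt}|q|^2\le-\lambda_2|q|^2+C(|\mu|^2+|\xi|^2).\tag{10}$$

Add a small multiple of $|q|^2$ to $U_0$, apply the Peter-Paul inequality, and rescale. This gives (7).

Next, $\dot s_i=\kappa_2(|\xi_i|^2+2\xi_i^T\dot\xi_i)$, so

$$\dot V=\tfrac12u^T\xi+u^T\dot\xi=\tfrac12u^T\xi+u^T\mathcal L(\mu-q+\xi)-u^T\mathcal Lu.\tag{11}$$

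Lemma 2 gives $u^T\mathcal Lu\ge\lambda_2|u|^2/(N+1)$, and (8) follows. Inequality (9) holds for large $C_0$.

Since $|\bar u|\le|u|$ and $2V\ge\Phi(\min_i\alpha_i(0))|\xi|^2$, a small $\delta'>0$ gives

$$\tfrac d{dt}(V+\delta'U)\le C'(V+\delta'U),\tag{12}$$

where $C'$ also depends on $\Phi(\min_i\alpha_i(0))$. Thus $\zeta$, $\xi$, and the $s_i$ are bounded on bounded time intervals. So are $u$ and $z$, and solutions are global.

If the $s_i$ are bounded, then $\xi,u\in L^2\cap L^\infty$. By (7), also $\zeta\in L^2\cap L^\infty$. The derivatives in (5) are bounded, so Barbalat's lemma [15] gives $(\zeta,\xi)\to0$. Finally, each $\alpha_i$ is monotone and bounded. ■

## III. Distributed Adaptive Resource Allocation: Convergent Gain Profiles

The obstacle in (9) is the mean coupling $\bar u$, which vanishes when all gains are equal. On a plateau of $\Phi$, most of the disagreement is spent at nearly equal gains. The next proof shows that a solution cannot cross a sufficiently long, flat, and distant plateau.

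**Theorem 2:** For each instance and each $\kappa_1,\kappa_2>0$, there is $\epsilon\in(0,1/2)$ with the following property. If $\Phi$ is unbounded and

$$\Phi(\epsilon R)\ge(1-\epsilon)\Phi(R)\tag{13}$$

for arbitrarily large $R$, then every solution of (2) satisfies $(x,y)\to(x^*,\mathbf 1_N\otimes y^*)$, and the gains converge to finite values.

*Proof:* In this proof, constants depend only on the instance and on $\kappa_1,\kappa_2$. Let $\epsilon\in(0,1/2)$, to be fixed at the end. Given a solution, choose $R$ satisfying (13) so large that, with $k=\Phi(R)$,

$$2\kappa_2V(0)<\Psi(R),\quad\max_i\alpha_i(0)\le\epsilon R,\quad W(0)\le\epsilon k^2R,\quad\epsilon k^2\ge1.$$

We claim that $2\kappa_2V(t)<\Psi(R)$ for all $t$. This bounds the $s_i$, and Lemma 3 then finishes the proof.

Suppose instead that equality first occurs at $T>0$. On $[0,T]$ we have $s_i\le R$, and hence $k_i\le k$. By (6),

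$$|\xi(T)|^2+\int_0^T|\xi|^2\le CR\le C\epsilon k^2R.\tag{14}$$

Since $\bar\xi=0$,

$$N\bar u=\sum_{i=1}^N(k_i-k)\xi_i.$$

At times when $s_i\ge\epsilon R$, (13) gives $0\le k-k_i\le\epsilon k$. At the other times, $\alpha_i<\epsilon R$. Applying (6) to both sets of times gives

$$\kappa_2\int_0^T(k-k_i)^2|\xi_i|^2\le\epsilon^2k^2R+k^2\epsilon R.$$

Therefore $\int_0^T|\bar u|^2\le C\epsilon k^2R$. Integrating (9) and using (14), we obtain

$$|\zeta(T)|^2+\int_0^T|u|^2\le C\epsilon k^2R.\tag{15}$$

As $T$ is a first hitting time, $\dot V(T)\ge0$. Hence (8), (14), and (15) give

$$|u(T)|^2\le C\epsilon k^2R.\tag{16}$$

Whenever $s_i\ge\epsilon R$, we have $k_i\ge k/2$, so $|\xi_i|\le2|u_i|/k$. Splitting the times as before,

$$\begin{aligned}\alpha_i(T)&\le\alpha_i(0)+\epsilon R+\frac{4\kappa_2}{k^2}\int_0^T|u_i|^2,\\ \beta_i(T)&\le\epsilon R+\frac{4\kappa_2}{k^2}|u_i(T)|^2.\end{aligned}$$

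By (15)–(16), $s_i(T)\le C_1\epsilon R$, where $C_1$ is independent of $\epsilon$, $\Phi$, $R$, and the solution. Fix $\epsilon<1/(NC_1)$. Convexity of $\Psi$ then gives

$$\Psi(R)=\sum_{i=1}^N\Psi(s_i(T))\le NC_1\epsilon\,\Psi(R)<\Psi(R),$$

a contradiction. ■

**Remark 1:** The numbers $\epsilon$ and $R$ appear only in the analysis. An unbounded profile satisfying (4) meets the hypothesis for every $\epsilon$, so the agents need no information about the instance.

On undirected graphs, unboundedness is not needed.

**Proposition 2:** If $\mathcal G$ is undirected and $\Phi$ is bounded, the convergence conclusions of Theorem 2 hold for every solution.

*Proof:* Let $k_\infty=\sup\Phi$ and $\tilde u=u-k_\infty\xi$. The mean of $\tilde u$ is $\bar u$. Set

$$W_0=\frac{|\mu|^2}{2\kappa_1}+\frac{|\nu|^2}2+\frac{|P\eta|^2}{2k_\infty}.$$

By symmetry of $\mathcal L$,

$$\begin{aligned}\dot W_0&=-\mu^Tg-k_\infty\nu^T\mathcal L\nu+(P\eta/k_\infty-\nu)^T\tilde u\\&\le-c|\xi|^2+C(|\zeta|+|\xi|)|\tilde u|.\end{aligned}$$

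Together with (7), a small $\delta>0$ gives $\frac d{dt}(W_0+\delta U)\le-c|\xi|^2+C|\tilde u|^2$. Given $\epsilon>0$, choose $R$ with $\Phi(R)\ge k_\infty-\epsilon$. By (6),

$$\int_0^T|\tilde u|^2\le\epsilon^2\int_0^T|\xi|^2+Nk_\infty^2R/\kappa_2.$$

For small $\epsilon$, it follows that $W_0$ is bounded and $\xi\in L^2$. Thus the $s_i$ are bounded, and Lemma 3 applies. ■

## IV. Distributed Adaptive Resource Allocation: Divergent Gain Profiles

Throughout this section, take $n=1$, $D=0$, and $f_i(x_i)=\frac12h_ix_i^2$ with $h_i>0$. Then $x^*=0$ and $y^*=0$, and we take $\tilde z=0$. The examples extend to any $n$ by using the costs $\frac12h_i|x_i|^2$ and initializing the other coordinates at zero.

Define the probability vector $r(t)$ by

$$r_i=\frac{1/k_i}{\sum_j1/k_j}.$$

Then $r^Tu=0$. Multiplying $\mathbf 1_N\dot{\bar\nu}+\mathcal L^+\dot\xi=\mu-q+\xi-u$ by $r^T$ eliminates $u$. Consequently,

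$$\dot\zeta=A(r(t))\zeta+O(|\xi|+|\dot\xi|),\tag{17}$$

with a constant independent of the gains. Here $A(r)$ is the matrix of the linear system

$$\dot\mu_i=-\kappa_1(h_i\mu_i+\bar\nu),\qquad\dot{\bar\nu}=r^T(\mu-q),\qquad\dot q=\mathcal L(\mu-q).\tag{18}$$

System (18) plays the role of the zero dynamics in high-gain control [14]. The next lemma transfers its instability to (2), even when $r(t)$ varies rapidly.

**Lemma 4:** Let $\Phi$ be unbounded. Let $\mathcal R$ be a set of probability vectors, and let $\mathcal Z$ be a subspace invariant under $A(r)$ for $r\in\mathcal R$. Suppose that a quadratic form $Q$ on $\mathcal Z$ and a number $\gamma>0$ satisfy

$$\nabla Q(\zeta)^TA(r)\zeta\ge2\gamma Q(\zeta)+|\zeta|^2\qquad(\zeta\in\mathcal Z,\ r\in\mathcal R).\tag{19}$$

Let $\zeta^0=(\mu^0,\bar\nu^0,q^0)\in\mathcal Z$ satisfy $Q(\zeta^0)>0$ and $\mathcal L(\mu^0-q^0)\ne0$.

Fix $\alpha(0)$. For each $\varrho\ge1$, let $\mathcal S_\varrho$ be a set of solutions with this $\alpha(0)$, with $\zeta(t)\in\mathcal Z$ for all $t$, and with

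$$|\zeta(0)-\varrho\zeta^0|<1,\qquad|\xi(0)|<1.\tag{20}$$

Assume the following.

**(G)** For every $K$ there is $K'$, common to all $\varrho$ and all these solutions, such that $\max_i\alpha_i(t)\ge K'$ implies $\min_i\alpha_i(t)\ge K$ and $r(t)\in\mathcal R$.

Then, for all large $\varrho$, every solution in $\mathcal S_\varrho$ satisfies

$$\limsup_{t\to\infty}e^{-\gamma t}|x(t)|>0.\tag{21}$$

*Proof:* **Step 1: a high-gain estimate.** Consider times at which $\Phi(\alpha_i)\ge\underline k$ for all $i$. Here $\underline k$ is large, and the constants in Steps 1–2 do not depend on it.

By Lemma 2 and (5d),

$$\underline k|\xi|\le|u|\le C(|\zeta|+|\xi|+|\dot\xi|).$$

For large $\underline k$, this gives

$$|u|\le C(|\zeta|+|\dot\xi|),\qquad|\xi|\le C(|\zeta|+|\dot\xi|)/\underline k.\tag{22}$$

Define

$$Z=V-\frac1{2\kappa_2}\sum_i\Psi(\alpha_i)-(\mu-q)^T\xi-\frac12|\xi|^2.$$

Then $Z\ge\frac12(\underline k-1)|\xi|^2-C|\zeta||\xi|$. By (11) and (5),

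$$\begin{aligned}\dot Z&\le\tfrac12u^T\xi-\dot\nu^T\mathcal L\dot\nu-(\dot\mu-\dot q)^T\xi\\&\le-c|\dot\xi|^2+C(|u|+|\zeta|+|\xi|)|\xi|.\end{aligned}$$

Using (22), we conclude that for large $\underline k$,

$$Z\ge-\frac C{\underline k}|\zeta|^2,\qquad\dot Z\le-c(|\xi|^2+|\dot\xi|^2)+\frac C{\underline k}|\zeta|^2.\tag{23}$$

**Step 2: escape.** Suppose that, for all $t\ge\tau$, Step 1 applies and $r(t)\in\mathcal R$. By (17) and (19),

$$\dot Q\ge2\gamma Q+\tfrac12|\zeta|^2-C(|\xi|^2+|\dot\xi|^2).$$

Choose $C_2$ so that $Y=Q-C_2Z$ absorbs the last term through (23). For large $\underline k$,

$$\dot Y-2\gamma Y\ge\Big(\frac12-\frac C{\underline k}\Big)|\zeta|^2\ge0,\qquad Y\le C|\zeta|^2.$$

Thus $Y(\tau)>0$ implies $\liminf_{t\to\infty}e^{-\gamma t}|\zeta(t)|>0$.

To pass from $\zeta$ to $x=\mu$, put $b=\bar\nu+\bar\mu/\kappa_1$. By (17)–(18),

$$\dot b=-b+O(|\mu|+|q|+|\xi|+|\dot\xi|).$$

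Combining this with (10), a small $\delta>0$ makes $X_0=|q|^2+\delta b^2$ satisfy

$$\dot X_0\le-c|\zeta|^2+C(|\mu|^2+|\xi|^2+|\dot\xi|^2),\qquad X_0\ge c|\zeta|^2-C|\mu|^2.$$

By (23), for a suitable $C_3$ and large $\underline k$, the function $X=X_0+C_3Z$ satisfies

$$\dot X\le C|\mu|^2,\qquad X\ge c|\zeta|^2-C|\mu|^2.$$

Hence $\mu=o(e^{\gamma t})$ would force $\zeta=o(e^{\gamma t})$. So $Y(\tau)>0$ implies (21).

Now fix $\underline k$ large enough for the above. Choose $K$ with $\Phi(K)\ge\underline k$, and take $K'$ from (G). Since the $\alpha_i$ are nondecreasing, it remains to find $\tau$ with $Y(\tau)>0$ and $\max_i\alpha_i(\tau)\ge K'$.

**Step 3: reaching the high-gain regime.** Constants may now depend on $\Phi$, $\alpha(0)$, and $\zeta^0$, but not on $\varrho$ or $\tau$. All $o(\cdot)$ terms refer to $\varrho\to\infty$ and are uniform over $\mathcal S_\varrho$.

By (20), $V(0)\le C$. By (12), $V+|\zeta|^2\le C\varrho^2$ on $[0,1]$. Since $\Psi(s)/s\to\infty$, this gives $\max_{[0,1]}|\xi|=o(\varrho)$.

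Let $\tau\in(0,1]$ and $\varrho\ge1/\tau$. Integrating (8) gives

$$V(\tau)+\int_0^\tau|u|^2\le C\tau\varrho^2.\tag{24}$$

Then (5) and the Cauchy–Schwarz inequality give $|\zeta(t)-\varrho\zeta^0|\le C\tau\varrho$ on $[0,\tau]$. Also $Z(\tau)\le C\tau\varrho^2+o(\varrho^2)$. Therefore

$$Y(\tau)\ge\big(Q(\zeta^0)-C\tau-o(1)\big)\varrho^2.$$

Integrating (5d) gives

$$\mathcal L\int_0^\tau u\,dt=\tau\varrho\,\mathcal L(\mu^0-q^0)+O(\tau^2\varrho)+o(\varrho).$$

Fix $\tau$ small. For all large $\varrho$, we then have $Y(\tau)>0$ and

$$\int_0^\tau|u|\ge c\tau\varrho.\tag{25}$$

Suppose that $\max_i\alpha_i(\tau)<K'$, and let $J>0$. By (6), the times in $[0,\tau]$ with $|\xi|>J$ have measure at most $NK'/(\kappa_2J^2)$. At the other times, $|u|\le J\Phi(K'+\kappa_2J^2)$. By (24) and the Cauchy–Schwarz inequality,

$$\int_0^\tau|u|\le J\Phi(K'+\kappa_2J^2)+C\varrho\sqrt{K'}/J.$$

This contradicts (25) when first $J$ and then $\varrho$ are taken large. ■

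We apply the lemma to a star. Its hub sees $M$ times the disagreement of each of its $M$ leaves, so a profile without plateaus gives the hub a persistently larger gain.

**Theorem 3:** Suppose that $\Phi$ violates (4), that is,

$$\liminf_{s\to\infty}\frac{\Phi(\Lambda s)}{\Phi(s)}>1\qquad\text{for some }\Lambda>1.\tag{26}$$

Let $M$ be an integer with $M^2>\Lambda$, and let $\kappa_1,\kappa_2>0$. Then there is a quadratic instance on an undirected star with $M$ leaves such that, for every common initial value $\alpha_i(0)=\alpha^0>0$, some solution satisfies (21) with $\gamma>0$.

*Proof:* Condition (26) implies that $\Phi$ is unbounded. Let $N=M+1$, let node 1 be the hub, and give every edge the weight $w$ and every leaf the curvature $h_2$. We consider solutions on which all leaves agree in all variables. By uniqueness, this symmetry is preserved in time. Let $\mathcal Z$ be the corresponding subspace, with coordinates $(\mu_1,\mu_2,\bar\nu,q_2)$ and $q_1=-Mq_2$.

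**Step 1: the gains.** On these solutions $\xi_1=-M\xi_2$. Hence

$$\alpha_1-\alpha^0=M^2(\alpha_2-\alpha^0),\qquad s_1=M^2s_2-(M^2-1)\alpha^0.$$

Fix $\theta>1$ smaller than the lower limit in (26). Once $\max_i\alpha_i$ is large, all $\alpha_i$ are large and $s_1\ge\Lambda s_2$. Then $k_1\ge\theta k_2$ and $r_1\le1/(1+M\theta)$. Equivalently,

$$\vartheta:=1-Nr_1\in[\vartheta_0,1],\qquad\vartheta_0=\frac{M(\theta-1)}{1+M\theta}\in(0,1).$$

Thus (G) holds, with $\mathcal R$ the set of leaf-symmetric probability vectors for which $\vartheta\in[\vartheta_0,1]$.

**Step 2: a common Chetaev function.** Put $e=\mu_1+Nq_2$. On $\mathcal Z$, system (18) reads

$$\begin{aligned}\dot\mu_1&=-\kappa_1(h_1\mu_1+\bar\nu),&\dot\mu_2&=-\kappa_1(h_2\mu_2+\bar\nu),\\ N\dot{\bar\nu}&=\mu_1-\vartheta e+(M+\vartheta)\mu_2,&\dot e&=\dot\mu_1-Nw(e-\mu_2).\end{aligned}\tag{27}$$

Choose

$$\omega=\sqrt{\kappa_1/N},\qquad\Gamma=16/\vartheta_0,\qquad w=\Gamma\omega/N.$$

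Set $p_1=\mu_1$, $p_2=\kappa_1\bar\nu/\omega$, and $p_3=p_2+\Gamma e$. If the terms containing $h_1$ or $\mu_2$ are omitted, then

$$\dot p_1=-\omega p_2,\qquad\dot p_2=\omega\Big(p_1-\frac\vartheta\Gamma(p_3-p_2)\Big),\qquad\dot p_3=\dot p_2-\Gamma\omega p_3.$$

Along this system, the form

$$Q_0=\frac\Gamma2(p_1^2+p_2^2)+\frac{\vartheta_0}2p_1p_2-\frac12p_3^2$$

satisfies

$$\begin{aligned}\frac{\dot Q_0}\omega={}&\frac{\vartheta_0}2p_1^2+\Big(\vartheta-\frac{\vartheta_0}2\Big)p_2^2+\Gamma p_3^2\\&-p_3(p_1+\vartheta p_2)+\frac\vartheta\Gamma(p_3-p_2)\Big(p_3-\frac{\vartheta_0}2p_1\Big).\end{aligned}$$

The two terms on the second line are bounded in absolute value by

$$\frac{\vartheta_0}4(p_1^2+p_2^2)+\frac2{\vartheta_0}p_3^2\qquad\text{and}\qquad\frac2\Gamma|p|^2=\frac{\vartheta_0}8|p|^2,$$

respectively. Hence $\dot Q_0\ge\omega\vartheta_0|p|^2/8$ for every $\vartheta\in[\vartheta_0,1]$.

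Restoring the omitted terms, we obtain along (27)

$$\frac d{dt}(Q_0-\mu_2^2)\ge\Big(\frac{\omega\vartheta_0}8-Ch_1\Big)|p|^2-C|p||\mu_2|+2\kappa_1h_2\mu_2^2,$$

where $C$ is independent of $h_1$, $h_2$, and $\vartheta$. Choose $h_1>0$ small and then $h_2$ large, so that the right side is positive definite. A large multiple $Q$ of $Q_0-\mu_2^2$ then satisfies (19) for a small $\gamma>0$.

**Step 3: the initial state.** The form $Q$ is positive at $p=(1,0,0)$, $\mu_2=0$. Choose a nearby $\zeta^0\in\mathcal Z$ with $e\ne\mu_2$, which means that $\mathcal L(\mu^0-q^0)\ne0$. Let $\mathcal S_\varrho$ consist of the solution with

$$x(0)=\varrho\mu^0,\qquad y(0)=\varrho\bar\nu^0\mathbf 1_N,\qquad z(0)=\varrho\mathcal L^+q^0.$$

It is leaf-symmetric and satisfies (20). Lemma 4 applies. ■

Bounded profiles fail because of a fixed-gain instability on digraphs, of the kind observed for consensus optimization in [3].

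**Theorem 4:** Let $\Phi$ be bounded and $\kappa_1,\kappa_2>0$. Take $h_i=1$ on the directed 5-cycle with a sufficiently small common weight $w$. For every $\alpha(0)$, there is a solution with $(x,y)$ unbounded.

*Proof:* The vector $\chi=(x,y,Pz)$ satisfies $\dot\chi=B(k_1,\dots,k_5)\chi$, where $B$ is affine in the gains. Let $k_\infty=\sup\Phi$. The Laplacian has the eigenvalue $\lambda=w(1-e^{2\pi\mathrm i/5})$, whose argument is $-3\pi/10$. When all gains equal $k_\infty$, this mode has the characteristic polynomial

$$(\varsigma+\kappa_1)(\varsigma^2+k_\infty\lambda\varsigma+k_\infty\lambda^2)+\kappa_1\varsigma.$$

The reciprocals of its roots sum to

$$-\frac1{\kappa_1}-\frac1\lambda-\frac1{k_\infty\lambda^2}.$$

Since $\mathrm{Re}\,\lambda^{-2}<0$, this sum has positive real part for small $w$. Some root therefore has positive real part. By Lemma 1, there is a quadratic form $Q(\chi)$, positive somewhere, with $\dot Q\ge2\gamma Q$ whenever all gains are close to $k_\infty$.

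Choose $\chi^0$ with $Q(\chi^0)>0$ and with all entries of $\mathcal Ly^0$ nonzero, and start from $\varrho\chi^0$. Because $B$ is bounded, there is $\tau>0$, independent of $\varrho$, such that $Q>0$ and $|\xi_i|\ge c\varrho$ on $[0,\tau]$. Hence $\alpha_i(\tau)\ge c\tau\varrho^2$ for all $i$.

For large $\varrho$, all gains stay close to $k_\infty$ after time $\tau$, so $\chi$ is unbounded. If $(x,y)$ were bounded, (10) would bound $q$ and hence $Pz$. Thus $(x,y)$ is unbounded. ■

*Proof of Theorem 1:* An unbounded profile satisfying (4) is universal by Theorem 2. A profile violating (4) fails on an undirected graph by Theorem 3. A bounded profile fails on a digraph by Theorem 4, but succeeds on all undirected graphs by Proposition 2. These cases prove both statements. ■

## V. Examples

**Example 1 (gain profiles):** Theorems 1–3 give the following.

- *Logarithmic gains.* The profile $\Phi(s)=\log(1+s)$ is universal. Applying it to the gain of [1] thus removes (3) under Assumptions 1–2. This covers the IEEE 30-bus costs simulated in [1], whose unequal Hessians violate (3).

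- *Power laws.* Let $\Phi(s)=s^p$ with $p>0$. For each instance, all sufficiently small $p$ succeed, since (13) becomes $\epsilon^p\ge1-\epsilon$. Yet each fixed $p$ fails on some three-agent instance, by Theorem 3 with $\Lambda=M=2$.

- *Staircases.* Let $F$ be any positive nondecreasing function. For $j\ge3$, set $\Phi=F((j+2)!)+j$ on $[2\cdot j!,(j+1)!]$. Interpolate linearly between these intervals, and extend by a constant to the left. Then $\Phi\ge F$, and $\Phi$ is unbounded and satisfies (4). Universal profiles can therefore grow arbitrarily fast. The lengthening plateaus resemble the lengthening dwell periods of universal adaptive stabilizers [18].

**Example 2 (the original algorithm):** The solutions in Theorem 3 are symmetric. For $\Phi(s)=s$, the instance can be made explicit and the symmetry of the initial state can be dropped.

**Theorem 5:** Let $\Phi(s)=s$, $n=1$, and $\kappa_1,\kappa_2>0$, and put $\sigma=30\max\{1,\kappa_1\}$. On the undirected path $2-1-3$ with unit weights and $D=0$, take

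$$f_1(x_1)=\frac{x_1^2}{2\sigma},\qquad f_i(x_i)=\frac{\sigma x_i^2}{2\kappa_1}\quad(i=2,3).$$

For every $\alpha(0)\in(0,\infty)^3$, there is a nonempty open set of initial states $(x(0),y(0),z(0))\in\mathbb R^9$ from which (21) holds with $\gamma>0$.

*Proof:* Let $r^*=(1,4,4)/9$ and $\sigma'=\kappa_1/\sigma\le1/30$. On the leaf-symmetric subspace, $A(r^*)$ is given by (27) with $M=2$, $w=1$, and $\vartheta=2/3$. Its characteristic polynomial there is

$$\varsigma(\varsigma+3)(\varsigma+\sigma)(\varsigma+\sigma')+\kappa_1\Big[\Big(\frac\varsigma9+1\Big)(\varsigma+\sigma)+\Big(\frac{8\varsigma}9+2\Big)(\varsigma+\sigma')\Big].$$

Write it as $\varsigma^4+c_3\varsigma^3+c_2\varsigma^2+c_1\varsigma+c_0$. Using $\sigma\sigma'=\kappa_1$, $\sigma\ge30$, and $\kappa_1\le\sigma/30$, we find

$$\begin{aligned}c_3&=3+\sigma+\sigma'>\sigma,&c_2&=3\sigma+3\sigma'+2\kappa_1\le3.1\,\sigma,\\ c_1&=\kappa_1\Big(6+\frac{\sigma+8\sigma'}9\Big)\le0.32\,\kappa_1\sigma,&c_0&=\kappa_1(\sigma+2\sigma')>\kappa_1\sigma.\end{aligned}$$

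Thus $c_1c_2<c_0c_3$, and the Hurwitz determinant $c_1c_2c_3-c_1^2-c_0c_3^2$ is negative. By the Routh–Hurwitz criterion and continuity, it would be nonnegative if all roots lay in the closed left half-plane. Hence $A(r^*)$ has a leaf-symmetric eigenvector whose eigenvalue has positive real part.

Lemma 1 now gives (19) on the whole $\zeta$-space, with $\mathcal R$ a neighborhood of $r^*$ among probability vectors. The form $Q$ is positive at the real or imaginary part of that eigenvector. After a small perturbation, we obtain a leaf-symmetric $\zeta^0$ with $Q(\zeta^0)>0$ and $\mathcal L(\mu^0-q^0)\ne0$. Let $\mathcal S_\varrho$ consist of all solutions satisfying (20). Their initial states form a nonempty open set, so it remains to check (G).

Write $\Delta a=a_2-a_3$. On this graph $\Delta(\mathcal La)=\Delta a$, so

$$\begin{aligned}\Delta\dot\mu&=-\kappa_1(h_2\Delta\mu+\Delta\xi),\\ \Delta\dot q&=\Delta\mu-\Delta q+\Delta\xi,\\ \Delta\dot\xi&=\Delta\mu-\Delta q+\Delta\xi-\Delta u.\end{aligned}$$

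Since $k_i=\alpha_i+\beta_i$,

$$\Delta\xi\,\Delta u=\frac{k_2+k_3}2(\Delta\xi)^2+\frac{\Delta\beta\,(\Delta\alpha+\Delta\beta)}{2\kappa_2}.$$

Consider

$$E=\frac{(\Delta\mu)^2}{2\kappa_1}+\frac{(\Delta q)^2}2+\frac{(\Delta\xi)^2}2+\frac{(\Delta\alpha)^2}{4\kappa_2}.$$

Its derivative is

$$\dot E=-h_2(\Delta\mu)^2+\Delta\mu\,\Delta q-(\Delta q)^2-\frac{(\Delta\beta)^2}{2\kappa_2}+\Big(1-\frac{k_2+k_3}2\Big)(\Delta\xi)^2.$$

The first four terms have a nonpositive sum, because $h_2\ge30$. Hence $\dot E+(\Delta\xi)^2\le0$ when $k_2+k_3\ge4$. At the other times, $\alpha_2,\alpha_3<4$ and $\dot E+(\Delta\xi)^2\le4(\xi_2^2+\xi_3^2)$. By (6),

$$E(t)+\int_0^t(\Delta\xi)^2\le E(0)+32/\kappa_2.$$

The right side is bounded uniformly in $\varrho$, since $\zeta^0$ is leaf-symmetric.

Finally, $\xi_1=-\xi_2-\xi_3$ gives

$$2\beta_2+2\beta_3-\beta_1=\kappa_2(\Delta\xi)^2,\qquad\Delta\beta=-\kappa_2\xi_1\Delta\xi.$$

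Therefore, uniformly in $t$ and $\varrho$,

$$|2\alpha_2+2\alpha_3-\alpha_1|+|\Delta\alpha|+|2k_2+2k_3-k_1|\le C,\qquad|\Delta k|\le C(1+\sqrt{k_1}).$$

As $\max_i\alpha_i$ grows, all $\alpha_i$ grow, and $k_2/k_1$ and $k_3/k_1$ tend to $1/4$. Thus $r$ tends to $r^*$, which proves (G). ■

**Remark 2:** For $\kappa_1=1$, the costs are $x_1^2/60$, $15x_2^2$, and $15x_3^2$. By Proposition 2, every constant gain solves this instance. The divergence is therefore caused by the adaptation, and (3) cannot be replaced by ordinary strong convexity in [1, Theorem 2].

**Remark 3:** Three agents are the minimum for $\Phi(s)=s$. If $N=2$, then $\xi_2=-\xi_1$, so $k_1-k_2$ is constant and $|\bar u|\le C|\xi|$. Inequality (9) becomes $\dot W\le\sum_i(C-c\alpha_i^2)|\xi_i|^2$. By (6), $W$ is bounded, and Lemma 3 gives convergence.

## VI. Discussions

[**On the roles of the two conditions**] Unboundedness compensates for the directedness of the graph, and the plateau condition compensates for differences between the costs. Large gains enforce agreement of the multipliers, but the agreed value follows the weighted average in (18), with weights proportional to $1/k_i$. Uniform weights recover the centralized saddle-point dynamics. The weights $(1,4,4)/9$ that the linear law produces in Example 2 make the dynamics unstable.

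[**On the scope of the results**] Theorem 1 concerns the family (2), with one profile shared by all agents. It makes no claim about the spanning-tree-based algorithm of [1] or about the schemes of [8]–[13]. It gives no convergence rate. For a general profile violating (4), we construct symmetric divergent solutions, and an open set of them is established only for $\Phi(s)=s$.

[**On open problems**] The curvature ratio in Example 2, which is 900 for $\kappa_1=1$, has not been optimized. We do not know whether the linear law tolerates some ratio greater than one on all graphs. It is also open whether Theorem 1 extends to locally Lipschitz gradients or to local bound constraints.

## VII. Conclusions

For strongly convex costs with Lipschitz gradients on strongly connected weight-balanced digraphs, the node-based dynamics (2) always converge exactly when the gain profile is unbounded and satisfies the plateau condition. The linear profile violates this condition and can diverge with three agents. A logarithmic profile removes the common-Hessian restriction while using the same local information.
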